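# The Price of Depth: Tight Exponents for Hierarchical Guidance in Deterministic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much expert effort a hierarchy of subgoals can save in imitation learning. The environment is deterministic and can be reset during training. The expert belongs to a known class of VC dimension $d$ and will, at unit cost, label one state or name the state it would reach after a given number of steps. The learned agent must reach the expert's final state after $H$ steps, by any route, without consulting the expert or a simulator.

We give an algorithm, not computationally efficient, whose expert cost at constant accuracy is $H^{1/L}(d\log H)^{O(L2^L)}$ for every $L\le\log_2H$. We prove that the exponent of $d$ must grow exponentially in $L$ for all learners that take polynomially many environment steps, even for linear threshold policies. For $\log_2^2H\le d\le H^{o(1)}$, the two bounds meet at
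$$H^{(1+o(1))/\log_2\log_dH}.$$
It follows that planning with a simulator at deployment can reduce the supervision needed in training superpolynomially.

## 1 Introduction

Long horizons make imitation learning (IL) expensive for the teacher. Even when a few demonstrations suffice, each consists of $H$ labeled decisions. Le et al. (2018) proposed *hierarchical guidance* as a remedy: the expert divides the task into subtasks, checks cheaply which ones the learner completes, and labels only those that fail. For finite policy classes and two levels, their bound on the labeling cost improves on that of flat DAgger by a factor of up to $\sqrt H$.

Subtasks can be divided again, which leads to our question: *how far can a hierarchy of any depth reduce the expert's effort?* We consider general policy classes, measured by the dimension that governs supervised learning.

The main difficulty comes from a feature that Le et al. built into their model. A learner can complete a subtask without acting as the expert would. Its successful runs may therefore contain hidden mistakes, and it never sees the states that the expert visits in their place. These mistakes can surface later, when the solutions of different subtasks are merged into one policy. Repairing one can undo work on many other subtasks. We show that this effect determines the cost.

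Section 3 formalizes the problem for deterministic environments with resets and a realizable expert whose subgoals are states. Section 4 gives a recursive algorithm that returns a single stationary policy. Its cost scales as $H^{1/L}$, but each increment of $L$ roughly squares the dependence on $d$. Section 5 proves that this squaring cannot be avoided by any *reactive* agent, meaning one that acts without simulating the future.

For two actions, $d=\lceil\log_2^2H\rceil$, constant accuracy and polynomially many environment steps, the worst-case costs are as follows.

| Expert feedback | Deployed agent | Expert cost |
|---|---|---|
| labels and inspections | reactive | $H^{1\pm o(1)}$ |
| labels and subgoal states | reactive | $H^{(1+o(1))/\log_2\log_2H}$ (main result) |
| labels and subgoal states | plans with a simulator | at most $2^{O(\sqrt{\log H})}$ |

## 2 Related Work

**Imitation Learning.** DAgger (Ross et al., 2011) labels the learner's own trajectories. Behavioral cloning needs a number of demonstrations with little or no dependence on the horizon (Foster et al., 2024; Joshi et al., 2025; Hanneke et al., 2026). Counted in single labels, the resulting bound for VC classes is $\tilde O(dH/\varepsilon)$. Li and Zhang (2025) count single labels and improve on cloning when the expert recovers cheaply from errors, with a bound that retains a factor $H$. Amortila et al. (2022) use few queries under a linearity assumption on the expert's value function. We assume nothing about values.

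**Hierarchical Supervision.** The closest result is that of Rajaraman et al. (2026). They learn semiautomata with state space $\mathcal S$ from $2^{\tilde O(\sqrt{\log H})}\,d\log|\mathcal S|$ queries to intermediate states, at constant accuracy. Their output predicts the terminal state and is assembled by boosting and composing predictors for shorter stretches. In a control problem, comparing where several subpolicies would end requires a simulator at deployment. We obtain cost $H^{o(1)}$ without one whenever $d=H^{o(1)}$, and with no dependence on $|\mathcal S|$. We also show that no bound of the form $\mathrm{poly}(d)\,H^{o(1)}$ is then possible.

**Tools from Learning Theory.** Solving a random sample and then its violators is Clarkson's (1995) technique. Halving is due to Littlestone (1988), and its use on a known finite set of points is standard (Ben-David et al., 1997). Our cloning step is the boosting and minimax construction of compression schemes (Freund, 1995; Moran and Yehudayoff, 2016), and our generalization argument follows Littlestone and Warmuth (1986). Examples that disclose earlier secrets but not later ones appear in Blum (1994). The new ingredients are a recursion that tolerates hidden mistakes and a construction showing that its cost is unavoidable.

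## 3 Hierarchical Formalism

An environment has states $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a horizon $H\ge2$. Its start distribution and its deterministic transition function are unknown. The learner knows a class $\Pi$ of policies $\mathcal S\to\mathcal A$ that contains the expert $\pi^\star$. We make the usual measurability assumptions.

The class has Natarajan dimension at most $d\ge1$, which for two actions is the VC dimension. Our upper bounds use this only through Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4): for every finite nonempty $X\subseteq\mathcal S$, the set $\Pi|_X$ of restrictions to $X$ satisfies
$$\bigl|\Pi|_X\bigr|\le(|X|\,|\mathcal A|^2)^d.\tag{1}$$

During training the learner may make *free calls*. It can draw a start state, or take one step from any state it has encountered. It may also make the following *expert calls* at encountered states, each at unit cost:

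- $\mathtt{Label}(s)$: *low-level labeling.* The expert returns $\pi^\star(s)$.
- $\mathtt{Subgoal}(s,\ell)$: *high-level labeling.* The expert returns the state it would reach from $s$ in $\ell$ steps. That state counts as encountered.
- $\mathtt{Inspect}(\tau)$: *inspection.* The expert says whether a stretch $\tau$ executed by the learner ends where the expert would have ended, from the same start and in the same number of steps.

One $\mathtt{Subgoal}$ call implements $\mathtt{Inspect}$, so we omit the latter whenever the former is available.

A *reactive agent* chooses each action from the history of the current episode. It may use memory, randomness and any internal hierarchy, but it makes no calls. Its *error* is the probability that, from a fresh start state, it ends after $H$ steps in a different state from the expert. An agent with error $\varepsilon$ loses at most $\varepsilon$ relative to the expert under every terminal reward with values in $[0,1]$.

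Restarting from a subgoal state is more than Le et al. assume. Labels and inspections alone, however, save almost nothing for infinite classes. A *linear threshold policy in $d$ features* is a map $s\mapsto\mathbb 1[\langle\theta,\phi(s)\rangle>0]$, where $\phi(s)\in\mathbb R^d$ is a component of the state. For a budget of $N\ge1$ free calls, put
$$b=\lceil\log_2(20(N+H))\rceil .$$

**Proposition 1.** *Suppose a learner makes at most $N$ free calls, fewer than $\lfloor H/b\rfloor$ calls to $\mathtt{Label}$ and $\mathtt{Inspect}$, and none to $\mathtt{Subgoal}$. Then, in some environment with a linear threshold expert in three features, its reactive agent has expected error at least $19/20$.*

## 4 Hierarchically Guided Imitation Learning at Any Depth

Fix an integer $L\ge1$, and let $K=L$, $J=L+1$ and $\beta=\lceil H^{1/(KJ)}\rceil$. The algorithm draws $n$ start states and works on at most $m$ subtasks in each recursive call. Both numbers are set in Appendix A.2.

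A *block* of height $h$ is one of the $n$ episodes together with a nonempty time interval $[a\beta^h,\min\{(a+1)\beta^h,H\})$, for an integer $a\ge0$. Blocks of height $0$ are single steps, and blocks of height $KJ$ are whole episodes. A block of positive height splits into at most $\beta$ *children*. The *endpoints* of a block are the expert's states at the two ends of its interval, and each costs one $\mathtt{Subgoal}$ call.

We write $\mathrm{run}(\pi,v)$ for the state–action pairs obtained by executing $\pi$ from the first endpoint of $v$ for the length of $v$. For a set of blocks we take the union. The policy *completes* $v$ if this execution ends at the second endpoint. A *mistake* is a pair $(s,a)$ with $a\ne\pi^\star(s)$. A run that completes its block may still contain mistakes.

### 4.1 Cloning the Learner's Own Runs

Fix a map $\mathtt{Train}$ from lists of state–action pairs to $\Pi$ that returns a consistent policy whenever there is one. Let
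$$D=\lceil d\log_2(2nH|\mathcal A|^2)\rceil+1,\qquad \kappa=\lceil18\ln(4nH)\rceil,\qquad q=2D\kappa .$$
A *vote* is the policy obtained from $\kappa$ lists of $2D$ pairs by applying $\mathtt{Train}$ to each list and taking the plurality action, with ties broken in a fixed way. It is determined by $q$ pairs.

**Lemma 1.** *There is a procedure $\mathtt{Fit}$ that, given a nonempty set $Z$ of at most $2nH$ pairs at encountered states, makes at most $2D$ calls to $\mathtt{Label}$. It returns either a vote that is built from pairs of $Z$ and agrees with all of $Z$, or a mistake in $Z$ together with the correct action.*

### 4.2 Recursive Guidance

Any solution may turn out to contain a mistake, so we organize the algorithm into *sessions*. A session on a set $S$ of blocks of equal height *proposes* a policy $\pi$ that completes every block of $S$, and then waits. Its caller may discard it. The caller may instead *correct* it, by supplying a mistake in $\mathrm{run}(\pi,S)$ with the correct action, and the session then resumes.

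The procedure $\mathtt{Guide}$ learns a policy $\pi$ on a random sample $R$ of much shorter blocks. The procedure $\mathtt{Patch}$ keeps $\pi$ where it appears reliable and recurses on the remaining blocks. It judges reliability with a second policy $g$, learned by halving on the states that $\pi$ visits. A block $v$ is *clean* for $(\pi,g)$ if $\pi$ completes $v$ and $g$ agrees with all of $\mathrm{run}(\pi,v)$.

**Algorithm 1** $\mathtt{Guide}(S)$, where the height $h$ of $S$ is a multiple of $K$

1. If $h=0$, label the first endpoint of each block and propose $\mathtt{Fit}$ of the labeled pairs.
2. Otherwise, draw $m$ blocks independently and uniformly from the descendants of $S$ at height $h-K$. Let $R$ be the set drawn, and query its endpoints.
3. Open the session $\mathtt{Guide}(R)$. For each policy $\pi$ that it proposes, perform lines 4–5.
4. Run $\mathtt{Patch}(S,\pi,R)$, relaying its proposals and their corrections, until a mistake in $\mathrm{run}(\pi,R)$ is *reported*.
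5. Discard that $\mathtt{Patch}$ session, and correct $\mathtt{Guide}(R)$ with the reported mistake.

**Algorithm 2** $\mathtt{Patch}(S,\pi,R)$

1. Let $T$ be the children of $S$, and query their endpoints. Let $X$ be the set of states in $\mathrm{run}(\pi,T\cup R)$, and set $W\gets\Pi|_X$.
2. *(A round begins.)* Let $y(s)$ be the plurality action of $W$ at $s\in X$. Call $\mathtt{Fit}(\{(s,y(s)):s\in X\})$. If it returns a mistake, go to line 8. Otherwise call the vote $g$.
3. If $g(s)\neq\pi(s)$ at some state $s$ of $\mathrm{run}(\pi,R)$, label one such state. If $\pi(s)$ is wrong, report it. If $\pi(s)$ is right, go to line 8 with the mistake $(s,g(s))$.
4. Let $V$ be the blocks of $T$ that are not clean for $(\pi,g)$. If $|V|>m$, abort the whole algorithm.
5. Open a session $C$: this is $\mathtt{Guide}(V)$ if $T$ has the height of $R$, and $\mathtt{Patch}(V,\pi,R)$ otherwise. For each policy $\pi'$ that $C$ proposes, perform lines 6–7.
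6. Call $\mathtt{Fit}(Z)$ with $Z=\mathrm{run}(\pi,T\setminus V)\cup\mathrm{run}(\pi',V)$. If it returns a vote, propose it and wait for a correction.
7. A mistake in $Z$ is now known. If it lies in $\mathrm{run}(\pi',V)$, correct $C$. Otherwise discard $C$ and go to line 8.
8. Let $s$ be the state of the mistake. Delete from $W$ every pattern that differs from $\pi^\star$ at $s$, and return to line 2.

Reports go to the $\mathtt{Guide}$ session that drew $R$. If $V$ is empty, $C$ simply proposes $\pi$. The learner queries the final states of its $n$ episodes, opens $\mathtt{Guide}$ on these episodes, and outputs the first proposal.

**Theoretical Analysis.** All proofs appear in Appendix A.

**Theorem 1.** *In the setting of Section 3, let $\varepsilon,\delta\in(0,1)$, let $1\le L\le\log_2H$, and put $\Lambda=d\log_2\frac{2H|\mathcal A|}{\varepsilon\delta}$. For an absolute constant $c$, the algorithm makes at most*
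$$H^{1/L}\,\Lambda^{cL2^L}/\varepsilon$$
*expert calls and at most $H\Lambda^{cL2^L}/\varepsilon$ free calls. With probability at least $1-\delta$, it outputs a plurality vote of members of $\Pi$ whose error is at most $\varepsilon$.*

The factor $2^L$ arises because each correction of the session on $R$ changes $\pi$ and so discards the sessions on $V$. The costs of the two recursive calls therefore multiply.

The theorem also applies to a stochastic environment if the training simulator can replay its random seed and the expert gives subgoals for that seed. We then treat the seed as part of the state, as in Ng and Jordan (2000). If the members of $\Pi$ ignore the seed, so does their vote, and nothing needs to be replayed at deployment.

## 5 Limits of Hierarchical Guidance

### 5.1 A Lower Bound for Reactive Agents

**Theorem 2.** *Let $L\ge1$ and $Q\ge0$ be integers with*
$$Q+1\le\min\left\{\Bigl\lfloor\frac d{3\cdot2^L}\Bigr\rfloor^{2^L},\ \frac{(H/b)^{1/(L+4)}}{40(L+1)}\right\}.$$
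*For every learner that makes at most $Q$ expert calls and $N$ free calls, there is a deterministic two-action environment, with a linear threshold expert in $d$ features, in which the learner's reactive agent has expected error at least $3/4$.*

Failure in these environments is a visible death that the expert always avoids. The bound thus also covers hybrid learners that use their $N$ free calls for reinforcement learning and seek only to survive.

The construction has three parts.

1. A horizon of roughly $Q^{L+4}$ leaves room for a chain of $2^L$ locked doors. Each door comes into view only after the previous one is opened, and a subgoal state is unlikely to betray any of them.
2. With $d$ features, the chain can branch about $d/(3\cdot 2^L)$ ways at every door. This gives the first term of the minimum.
3. Rare invisible traps punish an agent that opens one door but not the next in a fixed order. The agent must learn every door that the traps test, while its failures point to only one new door at a time.

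Call a learner *successful* if, for every environment and every expert in its class, it achieves error at most $1/3$ with probability at least $2/3$. Let $Q^\star(d,H)$ be the least $Q$ such that every two-action class of VC dimension at most $d$ has a successful learner of reactive agents that uses at most $Q$ expert calls and $H^2$ free calls.

**Corollary 1.** *As $H\to\infty$ with $\log_2^2H\le d\le H^{o(1)}$,*
$$Q^\star(d,H)=H^{(1+o(1))/\log_2\log_dH}.$$
*The lower bound holds for linear threshold policies, and persists with $2^{H^{o(1)}}$ free calls.*

**Corollary 2.** *Fix $L\ge6$. Suppose that, for all $d$ and $H$, linear threshold policies have a successful learner of reactive agents that uses $(dH)^{O(1)}$ free calls and $O(d^aH^{1/L}\log^{O(1)}H)$ expert calls. Then $a\ge2^{L-5}/L$. In particular, no such family of learners has expert cost $\mathrm{poly}(d)\,H^{o(1)}$.*

Together with Theorem 1, this shows that the best exponent of $d$ that can accompany $H^{1/L}$ is $2^{L\pm O(\log L)}$.

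### 5.2 Reactive Agents versus Planners

A *planner* may simulate steps at deployment before it acts. It still has no access to the expert. The following comparison bound adapts the recursive boosting idea of Rajaraman et al. (2026), using Schapire's (1990) majority of three. We include a proof because our state spaces are unbounded.

**Proposition 2.** *Every two-action class of VC dimension at most $d$ has a successful learner of planners that makes $d\,2^{O(\sqrt{\log H})}\log^{O(1)}(dH)$ expert calls.*

At $d=\lceil\log_2^2H\rceil$, the cost in Corollary 1 exceeds every fixed power of this quantity. The gap arises although the expert itself is a memoryless linear rule. Distilling a learned planner into a reactive agent with polynomially many free calls cannot close it, because Theorem 2 applies to that procedure too.

## 6 Conclusion

For realizable experts in deterministic environments with resets, and for $\log_2^2H\le d\le H^{o(1)}$, we have determined the exponent of the expert cost of hierarchical guidance up to a factor $1+o(1)$. Subgoal states make the cost subpolynomial in the horizon. Unless the deployed agent can plan, each further reduction in the exponent of $H$ roughly squares the dependence on $d$.

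Several questions remain. Like the halving analysis of Le et al., our algorithm enumerates a version space, and we make no claim of computational efficiency. Our hard instances use real features of high precision. The bounds do not match for constant $d$, and they do not cover noisy or misspecified experts.

## References

- Amortila, P., Jiang, N., Madeka, D., and Foster, D. P. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. *NeurIPS*, 2022.
- Ben-David, S., Kushilevitz, E., and Mansour, Y. Online learning versus offline learning. *Machine Learning*, 1997.
- Blum, A. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 1994.
- Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
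- Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- Hanneke, S., Mehalel, I., and Moran, S. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- Joshi, N., et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- Le, H. M., Jiang, N., Agarwal, A., Dudík, M., Yue, Y., and Daumé III, H. Hierarchical imitation and reinforcement learning. *ICML*, 2018.
- Li, Y. and Zhang, C. Interactive and hybrid imitation learning: Provably beating behavior cloning. *NeurIPS*, 2025.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.
- Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *JACM*, 2016.
- Ng, A. and Jordan, M. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.
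- Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D. J., and Krishnamurthy, A. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.
- Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning.* Cambridge University Press, 2014.

## A Proofs

### A.1 Proof of Lemma 1

If some list in $Z^{2D}$ is consistent with no member of $\Pi$, label it. Since $\pi^\star\in\Pi$, this finds a mistake.

Otherwise, let $p$ be any distribution on $Z$. By (1), there are fewer than $2^D$ patterns on the states of $Z$. A pattern with $p$-error above $1/3$ is consistent with $2D$ independent draws from $p$ with probability at most $(4/9)^D$. By a union bound, there is a list $z\in Z^{2D}$ whose consistent policies, including $\mathtt{Train}(z)$, all have $p$-error at most $1/3$.

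The minimax theorem now gives a distribution over lists under which $\mathtt{Train}(z)$ agrees with each fixed pair of $Z$ with probability at least $2/3$. Draw $\kappa$ lists from it. By Hoeffding's inequality, a given pair lacks a strict majority with probability at most $e^{-\kappa/18}\le1/(4nH)$. Hence some vote agrees with all of $Z$, and exhaustive search finds it without the expert. ∎

### A.2 Proof of Theorem 1

Define
$$U=(12D)^{K2^J},\qquad P=2^{KJ+1}q,\qquad \Gamma=P\ln(2nH^2|\mathcal A|).$$
We choose $n$ and $m$ so that
$$n\ge P+\frac{\Gamma+\ln(2/\delta)}\varepsilon,\qquad m=n+\Bigl\lceil\beta^K\bigl(2\Gamma+\ln(2U/\delta)\bigr)\Bigr\rceil.\tag{2}$$
Step 6 exhibits a suitable $n$. Every session has at most $m$ blocks, because $n\le m$, $|R|\le m$, and line 4 of $\mathtt{Patch}$ enforces $|V|\le m$.

**Step 1: proposals complete their blocks.** At height $0$ the pairs are correct. So $\mathtt{Fit}$ returns a vote that completes $S$, and no correction is possible.

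In $\mathtt{Patch}$, the policy $\pi$ completes $T\setminus V$ by cleanliness, and $\pi'$ completes $V$ by induction on the height. Start a vote that agrees with $Z$ at the first endpoint of a block of $S$. It reproduces the stored run on the first child, arrives at the first endpoint of the second child, and so on. It therefore completes $S$, and its run on $S$ is exactly $Z$. In particular, every correction lies in $Z$, as line 7 asserts. At positive heights, $\mathtt{Guide}$ only relays such proposals.

**Step 2: counting calls.** Whenever line 8 is reached, the mistake has the form $(s,y(s))$ with $s\in X$. This is immediate from lines 2 and 3, since $g=y$ on $X$. From line 7, the mistake lies in the run of $\pi$ on a clean block, where $\pi(s)=g(s)=y(s)$.

Thus line 8 removes at least half of $W$, and it never removes $\pi^\star|_X$. Since $|X|\le2nH$, initially $|W|\le2^{D-1}$. Each $\mathtt{Patch}$ session therefore begins at most $D$ rounds.

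Call each of the following a *batch*:

- line 1 or line 2 of $\mathtt{Guide}$;
- line 1 of $\mathtt{Patch}$;
- lines 2–3 of one round;
- one execution of line 6.

A batch uses at most $\beta m+2D+1$ expert calls and $2nH$ free calls. A session on a nonempty set makes no more proposals than batches, counting the batches of its subsessions.

Let $U_j\ge1$ be the largest number of batches of a $\mathtt{Guide}$ session at height $Kj$, under any corrections. Let $U_{j,i}$ be the same quantity for a $\mathtt{Patch}$ session that is $i$ levels above a sample $R$ of height $K(j-1)$. Set $U_{j,0}=U_{j-1}$.

A round contains one batch for lines 2–3, at most one session $C$, and one batch for each proposal of $C$. Hence
$$U_{j,i}\le1+D(1+2U_{j,i-1})\le4D\,U_{j,i-1}.$$
A $\mathtt{Guide}$ session draws $R$, runs $\mathtt{Guide}(R)$, and opens one $\mathtt{Patch}$ session for each proposal it receives. Hence
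$$U_j\le1+U_{j-1}+U_{j-1}U_{j,K}\le(12D)^KU_{j-1}^2 .$$
As $U_0=1$, we get $U_J\le U$. The algorithm therefore outputs a policy or aborts within $U$ batches.

**Step 3: every vote has a short description.** A *program* of depth $h$ is a complete binary tree of depth $h$ in which each node holds $q$ instructions
$$(i,t,\ell,e,a)\in[n]\times\{0,\dots,H-1\}^2\times\{1,2\}\times\mathcal A .$$
Each node defines a policy, from the leaves upward. An instruction denotes the pair $(s,a)$, where $s$ is obtained as follows. Start from the expert's state at time $t$ of episode $i$, and run the policy of child $e$ for $\ell$ steps. At a leaf, no steps are taken. The policy of the node is the vote built from its $q$ pairs, and the policy of the program is that of its root.

A policy with a program of depth $h$ also has one of depth $h+1$: set $\ell=0$ at the leaves and give them arbitrary children. A vote built at height $0$ has a program of depth $0$. A vote built at height $h>0$ uses only states on runs of $\pi$ and $\pi'$, which were built at smaller heights. By induction, every vote in the algorithm has a program of depth $KJ$.

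There are at most $e^\Gamma$ such programs. For a fixed environment and expert, the policy of a program depends only on the start states of the at most $P$ episodes that it mentions.

**Step 4: the algorithm rarely aborts.** Condition on the start states and on the history before some draw of $R$. The draw is made from at most $m\beta^K$ descendants. Fix two programs, with policies $\pi$ and $g$, for which more than $m$ of these descendants are unclean. The sample misses all the unclean ones with probability at most $\exp(-m\beta^{-K})$.

Take a union bound over the $e^{2\Gamma}$ pairs of programs and the at most $U$ draws. By (2), with probability at least $1-\delta/2$, the following holds for every draw and every pair: if all of $R$ is clean, then at most $m$ of the descendants are unclean.

When line 4 is reached, all of $R$ is clean, by Step 1 and line 3. A block whose children are all clean is itself clean, because its run is the concatenation of theirs. So each block of $V$ contains an unclean block at the height of $R$, and these blocks are distinct. Therefore $|V|\le m$.

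**Step 5: generalization.** Fix a program and condition on the episodes that it mentions. If its policy has error above $\varepsilon$, it completes all the other episodes with probability at most $e^{-\varepsilon(n-P)}$. By (2) and a union bound, with probability at least $1-\delta/2$, every program whose policy completes all $n$ episodes has error at most $\varepsilon$. Steps 1 and 3 show that the output is such a policy.

**Step 6: parameters.** We have $P\le\Gamma=O(2^{KJ}d\log^3(2nH|\mathcal A|))$. Take $n=\lceil C_0\,4^{KJ}\Lambda^4/\varepsilon\rceil$. Then $\log(2nH|\mathcal A|)=O(\log C_0+KJ+\Lambda)$, so (2) holds for a large enough absolute constant $C_0$.

Since $L\le\Lambda$, we have $D=\Lambda^{O(1)}$. Also $KJ\le L2^L$. Thus $U$, $\Gamma$ and $\varepsilon n$ are all $\Lambda^{O(L2^L)}$. The number of expert calls is at most
$$n+U(\beta m+2D+1)\le\beta^{K+1}\Lambda^{O(L2^L)}/\varepsilon,$$
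and $\beta^{K+1}\le2^{L+1}H^{1/L}$. The number of free calls is at most $n+2nHU$. ∎

### A.3 Prefix Policies and Proof of Proposition 1

Both lower bounds use experts of the following form. There is a set of *colors*, and each color $\chi$ has a secret binary string $w_\chi$. A state either is *blank* or *displays* a pair $(\chi,\sigma)$, where $\sigma$ is a binary string with $|\sigma|\le|w_\chi|$. The expert plays $1$ exactly when the state displays a pair in which $\sigma$ is a prefix of $w_\chi$.

This is a linear threshold policy with three features per color. Let $\omega_\chi$ be the midpoint of the dyadic interval of $w_\chi$, and let $[\alpha,\alpha']$ be the dyadic interval of $\sigma$. Then $\sigma$ is a prefix of $w_\chi$ if and only if
$$(\omega_\chi-\alpha)(\alpha'-\omega_\chi)=\bigl\langle(\omega_\chi^2,\omega_\chi,1),\,(-1,\alpha+\alpha',-\alpha\alpha')\bigr\rangle>0 .$$
Put the second vector in the three coordinates of $\phi(s)$ that belong to $\chi$, and zeros elsewhere. Blank states have $\phi(s)=0$.

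*Proof of Proposition 1.* Let $M=\lfloor H/b\rfloor$. Use one color, with $w=p_1\cdots p_M$ for independent uniform $p_u\in\{0,1\}^b$. An episode consists of $M$ slots of $b$ steps, followed by idle steps. In slot $u$, a living agent that has typed the bits $\tau$ sees the string $p_1\cdots p_{u-1}\tau1$. It dies at the end of the slot unless it has typed $p_u$. Dead states are blank and record only the time. The expert survives.

Consider an ideal game in which, after $r$ expert calls, every attempt at slot $r+1$ is fatal. The next expert call concerns only dead states and states in slots at most $r+1$. Its answer is determined by $p_1,\dots,p_{r+1}$, because an expert that starts from a correct prefix never dies, and one that starts from an incorrect prefix dies at the end of the slot. By induction, the transcript before that call is independent of $p_{r+1}$.

The ideal and real games differ only if some free or deployed step completes the current $p_{r+1}$. This has probability at most $(N+H)2^{-b}\le1/20$. With fewer than $M$ expert calls, the ideal agent always dies. Averaging over $w$ gives the claim. ∎

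### A.4 Proof of Theorem 2

Put
$$k=\lfloor d/(3\cdot2^L)\rfloor,\qquad M=Q+1,\qquad B=20(L+1)M,\qquad\gamma=1/(40M^2).$$
We construct a random environment in which the expert always survives and the agent survives with probability at most $1/4$. Averaging then gives a fixed environment with this property.

**Doors.** The *doors* are the non-root nodes of the complete $k$-ary tree of depth $2^L$, numbered $1,2,\dots$ in depth-first preorder. Ancestors have smaller numbers, and there are at least $M$ doors. Each door $u$ has an independent uniform *secret* $(i_u,p_u)\in[B]\times\{0,1\}^b$.

The color of a door is its depth together with its position among its siblings. There are $k2^L\le d/3$ colors. Let $\mathrm{code}$ be a fixed-length binary encoding of $[B]$. The string $w_\chi$ concatenates $\mathrm{code}(i_u)p_u$ over the doors of color $\chi$, in increasing order. Write $w^{<u}$ for the part of this string that precedes door $u$.

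An earlier door with the color of $u$ has a different parent, whose entire subtree precedes the parent of $u$. Therefore:

> **(F)** The string $w^{<u}$ is empty if $u$ has depth $1$. Otherwise it depends only on the secrets of doors smaller than the parent of $u$.

**Time.** An episode consists of $120M^2$ *rooms*, and a room consists of $M$ *mazes*. Maze $\rho$ of each room is assigned a fixed root-to-leaf path through door $\rho$. A maze consists of *slots* of $b$ steps, indexed in lexicographic order by
$$(c_L,e_L,\dots,c_1,e_1,c_0),\qquad c_j\in[B],\quad e_j\in\{0,1\}.$$
The total length is
$$120M^3(2B)^LBb\le b\,(40(L+1)M)^{L+4}\le H.$$
After the last room the state is blank and absorbing.

The *door of a slot* is the node of the maze's path at depth $1+\sum_je_j2^{j-1}$. For $j\in[L]$, the *$j$-th key* of the slot is the node of the path at depth $2^{j-1}+\sum_{i>j}e_i2^{i-1}$. If $e_j=1$, the $j$-th key is a proper ancestor of the slot's door. For the least such $j$, it is the parent.

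A *$j$-segment* is a maximal run of slots in one maze that share $(c_L,e_L,\dots,c_{j+1},e_{j+1},c_j)$. Both $c_j$ and the $j$-th key are constant on it.

**Opening doors.** The state contains:

- an episode identifier $x$, drawn uniformly from $[20N]$;
- the time $t$;
- flags $z_1,\dots,z_L$, initially zero;
- the bits $\tau$ typed so far in the current slot.

A slot is *active* if $z_j=1$ for every $j$ with $e_j=1$. An active slot with door $u$ displays the color of $u$ and the string $w^{<u}\,\mathrm{code}(c_0)\,\tau\,1$. An inactive slot is blank.

At the end of a slot, its door $u$ is *opened* if the slot is active, $c_0=i_u$, and the typed string is $p_u$. If in addition $u$ is the slot's $j$-th key and $c_j=i_u$, then $z_j$ is set to $1$. The flag $z_j$ is cleared at the end of each $j$-segment.

The expert is the prefix policy of Appendix A.3. Starting from the beginning of an active slot with $c_0=i_u$, it types $p_u$. In any slot with $c_0\ne i_u$, it plays only zeros.

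**Claim 1.** *When the expert traverses a whole maze, it opens every door on the maze's path.*

*Proof.* The depth of a door $u$ determines the digits $e_j$, and hence the keys. Define the *canonical slot* of $u$ by taking $c_0=i_u$ and, for every $j$, $c_j=i_{u_j}$, where $u_j$ is the $j$-th key. We show by induction on depth that this slot is active.

Suppose $e_j=1$. The canonical slot of $u_j$ has the same digits $e_i$ for $i>j$. It therefore has the same $i$-th keys and the same $c_i$ for all $i\ge j$. So it lies in the same $j$-segment, and it comes earlier because its digit $e_j$ is $0$. By induction the expert opened $u_j$ there, which set $z_j$. ∎

**Traps.** For each identifier, each room and each $\rho\in[M]$, *trap $\rho$* is present independently with probability $\gamma$. At the end of the room, a present trap $\rho$ kills the agent if door $\rho-1$ was opened in that room and door $\rho$ was not. Door $0$ always counts as opened. Death sets a permanent visible bit in the state and has no other effect. By Claim 1, the expert never dies.

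To make the dynamics Markovian, the state also holds a register with two bits for each $\rho$, reset to zero at every room boundary. If trap $\rho$ is present, these bits record the opening of doors $\rho-1$ and $\rho$. Otherwise they stay zero. The bit for door $0$ is unused. The state stores the register XORed with a mask, drawn uniformly and independently for each $(x,t)$. Once the secrets, traps and masks are fixed, the environment is deterministic.

**An ideal game.** Let $E(r,r')$ be the environment modified so that doors larger than $r$ never open and traps with index larger than $r'$ are absent. Let $\pi_r$ act as the expert in slots whose door is at most $r$, and play $0$ elsewhere.

*Stage $r$* is the period after the $r$-th expert call and before the next. We count deployment as part of stage $Q$. In the ideal game:

- steps in stage $r$ follow $E(r,r+1)$;
- expert call number $r+1$ is answered by $\pi_{r+1}$ in $E(r+1,r+1)$.

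Call a state *$r$-plain* if every flag whose key exceeds $r$ is zero, and the unmasked register bits of all traps $\rho>r+1$ are zero. By induction, every state seen up to the end of stage $r$ of the ideal game is $r$-plain.

If an $r$-plain state is active, its door either has depth $1$ or has a parent at most $r$. By (F), its display involves no secret of a door larger than $r$. The transitions and expert answers up to the end of stage $r$ likewise use only secrets of doors at most $r$ and traps with index at most $r+1$. Consequently:

> **(I)** The ideal transcript up to the end of stage $r$ is independent of the secrets of doors larger than $r$ and of the traps with index larger than $r+1$.

The *target* of a call $\mathtt{Label}(s)$ is the time of $s$. The target of $\mathtt{Subgoal}(s,\ell)$ is $\ell$ steps later. A time after the last room belongs to no slot or room. We define three bad events in the ideal game.

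- **(B1)** A step in some stage $r$ finishes typing $p_u$ in a slot with door $u>r$.
- **(B2)** For some expert call, say number $r+1$, the slot of the target has door $u>r+1$ with $c_0=i_u$, or has a $j$-th key $u>r+1$ with $c_j=i_u$.
- **(B3)** For some expert call, say number $r+1$, the room of $s$ or the room of the target contains a trap $\rho>r+1$.

By (I) and union bounds, their probabilities are at most $(N+H)2^{-b}$, $Q(L+1)/B$ and $2QM\gamma$, respectively. Each is at most $1/20$.

**Claim 2.** *Run the real and ideal games with the same randomness. If no bad event occurs in the ideal game, the two games coincide.*

*Proof.* Suppose that they agree so far and are in stage $r$. Start states are the same in both games. Any other request is made at an $r$-plain state $s$.

*A step.* Without (B1), no door larger than $r$ opens in the real environment. A trap $\rho>r+1$ records only doors larger than $r$, so its bits remain zero and it does not kill. The next states agree.

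*A label.* The policies $\pi^\star$ and $\pi_{r+1}$ can differ only in a slot with door $u>r+1$ and $c_0=i_u$. This is excluded by (B2).

*A subgoal.* Run the real and ideal experts side by side from $s$. Whether a slot with door at most $r+1$ is active depends only on flags whose keys are ancestors of that door, and these keys are also at most $r+1$. By induction on time, the two runs agree on all flags with keys at most $r+1$, and they type the same bits in all slots with doors at most $r+1$. They therefore open the same such doors at the same times. In particular, the traps $\rho\le r+1$ behave identically.

Without (B3), the other traps are absent from the room of $s$ and the room of the target. In the rooms in between, they do not kill the real expert, by Claim 1. Hence the registers and the death bits agree at the target.

Now consider a flag at the target whose key is $u>r+1$. It is zero in the ideal run. Without (B2), we have $c_j\ne i_u$, so the real run cannot set it during the current $j$-segment. If $s$ lies in that segment, the flag was zero at $s$ by plainness. So it is zero in both runs.

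Finally, if the door of the target's slot is $u>r+1$, then $c_0\ne i_u$, and both experts play only zeros in that slot. Thus the typed bits agree. The display is determined by the time, the flags and the typed bits, so the returned states are equal. ∎

**Deployment.** With probability at least $19/20$, the deployed episode has an identifier that was not drawn in training. Condition on such an identifier, on the secrets and on the ideal training transcript. The traps and masks of the new episode still have their original distribution.

Each mask is used once before the last room ends. The masked registers that the agent sees are therefore independent uniform strings, independent of the traps. Until the agent dies, no other part of the state depends on the traps. We may thus generate its actions in a run that shows it uniform registers and never kills it, and draw the traps afterward. This run agrees with the ideal episode until death.

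In each room of this run, let $\rho$ be the smallest door that is not opened. Door $M=Q+1$ never opens in stage $Q$, so $\rho\le M$. The agent survives only if trap $\rho$ is absent from that room. This happens in all rooms with probability
$$(1-\gamma)^{120M^2}\le e^{-3}<1/20 .$$
Adding the probabilities of a repeated identifier and of the three bad events, the real agent survives with probability at most $5/20$. A dead agent does not end in the expert's final state. ∎

### A.5 Proofs of the Corollaries

A successful learner has expected error at most $5/9<3/4$, so Theorem 2 bounds its cost from below.

*Proof of Corollary 1.* Let $u=\log_dH$, which tends to infinity.

For the upper bound, use Theorem 1 with $\varepsilon=\delta=1/3$ and $L=\lfloor\log_2u-3\log_2\log_2u\rfloor$. For large $H$ we have $\Lambda\le d^2$ and $L2^L\le u/\log_2^2u$. Hence $\Lambda^{cL2^L}\le H^{2c/\log_2^2u}$. The expert cost is $H^{(1+o(1))/\log_2u}$, and there are $H^{1+o(1)}$ free calls.

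For the lower bound, use Theorem 2 with $L=\lceil\log_2u\rceil$, so that $u\le2^L<2u$. Since $u\le\sqrt d/\log_2d$, we have $\lfloor d/(3\cdot2^L)\rfloor\ge\sqrt d$ for large $H$. The first term of the minimum is then at least $d^{u/2}=\sqrt H$. If $N\le2^{H^{o(1)}}$, then $b=H^{o(1)}$. As $L=O(\log\log H)$, the second term is $H^{(1-o(1))/\log_2u}$. ∎

*Proof of Corollary 2.* Let $L'=L-5$. For a large integer $k$, take
$$d=3\cdot2^{L'}k,\qquad M=k^{2^{L'}},\qquad H=\lceil M^{L-1}\log^2M\rceil.$$
Then $b=O(\log M)$, so Theorem 2 applies with $L'$ and $Q=M-1$ once $k$ is large. Hence $M=O(k^aM^{1-1/L}\log^{O(1)}M)$. Letting $k\to\infty$ gives $a\ge2^{L'}/L$. A cost of $d^aH^{o(1)}$ would satisfy the hypothesis for every $L$ with the same $a$, which is impossible. ∎

### A.6 Proof of Proposition 2

Use the blocks of Section 4, now with top height $J=\lceil\sqrt{\log_2H}\rceil$ and $\beta=\lceil H^{1/J}\rceil$. We define a procedure $\mathtt{Plan}(S)$, for $|S|\le3m$, that returns a planner completing $S$. The learner applies it to its $n$ episodes.

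At height $0$, label the blocks and return $\mathtt{Fit}$ of the labels. At height $h>0$, query the endpoints of the children $T$ of $S$. Then, for $i=1,2,3$:

1. Draw a set $R_i$ by sampling $m$ times uniformly from $T$.
2. Let $F_i=\mathtt{Plan}(R_i\cup V_1\cup\dots\cup V_{i-1})$.
3. Let $V_i$ be the blocks of $T$ that $F_i$ does not complete. Abort if $|V_i|>m$.

On each consecutive stretch of $\beta^{h-1}$ steps (the last may be shorter), the returned planner simulates $F_1,F_2,F_3$ and follows one whose end state is the most common. The sets $V_i$ are disjoint, so at least two of the three complete each child. The returned planner therefore completes $S$.

A planner of a given height is determined by at most $P'=3^Jq$ expert pairs, each named by an episode and a time. There are thus at most $e^{\Gamma'}$ descriptions, where $\Gamma'=P'\ln(nH)$. Since $|T|\le3m\beta$, a fixed planner that fails on more than $m$ blocks of $T$ completes $R_i$ with probability at most $e^{-m/(3\beta)}$.

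There are at most $3^{J+1}$ calls to $\mathtt{Plan}$, and at most that many samples $R_i$. Taking
$$m=n+\lceil3\beta(\Gamma'+\ln(6\cdot3^{J+1}))\rceil$$
makes the probability of aborting at most $1/6$. As in Step 5 of Appendix A.2, the condition $n\ge P'+3(\Gamma'+\ln6)$ gives error at most $1/3$, except with probability $1/6$. This condition has a solution $n=3^Jd\log^{O(1)}(dH)$.

The number of expert calls is at most
$$n+3^{J+1}(3m\beta+2D)\le9^J\beta^2d\log^{O(1)}(dH),$$
and $9^J\beta^2=2^{O(\sqrt{\log H})}$. The number of free calls is $nH\,2^{O(J)}$. ∎
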